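\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.6in]}{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bu}{\mathbf e_1}
\newcommand{\dd}{\,\mathrm d}

\title{Filter-Induced Concentration of Score Errors\\ in Classifier-Free Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score filtering projects the two score estimates used in classifier-free guidance (CFG) onto gradient fields. Luo, Yao and Li showed that ideal filtering eliminates the activation of weighted-solenoidal errors by guidance. We show that this cannot be strengthened to a guarantee that filtering improves, or even roughly preserves, sampling accuracy. The projection can gather an error that is small everywhere into a low-density gap visited by the guided trajectories. We call this \emph{filter-induced error concentration}.
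For guidance strength $\gamma>1$ and class prior $\alpha$, let $\Lambda=\frac{\gamma^2}{2\gamma-1}\log\frac1\alpha$. We construct Gaussian mixtures with score errors at most $e^{-\Lambda/2+o(\Lambda)}$ at every point and every noise time. Unfiltered CFG generates the requested class with probability tending to one, and ideally filtered CFG generates the wrong class with probability tending to one. This holds for both ODE and SDE sampling, and for data whose dimension and scale are polynomial in $\Lambda$. For SDE sampling the exponent is optimal. More generally, filtering with an $m$-th power loss tolerates uniform errors of size $e^{-(1+o(1))\Lambda/m}$, up to factors polynomial in $\Lambda$, and no more. Taking $m$ of order $\Lambda$ eliminates activation and avoids the exponential loss.
\end{abstract}

\section{Introduction}

Classifier-free guidance (CFG) drives a diffusion sampler by extrapolating from an unconditional score estimate through a conditional one \cite{ho}. The resulting marginals generally differ from the noised data densities and from their powered product \cite{bradley,chidambaram,jiang}. The estimates are therefore used under a law other than the one under which they were trained.

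Several works study the consequences for score errors. Chidambaram et al.\ \cite{chidambaram} construct errors that are small in mean square but large in the tails, and show that strong guidance then misses the data support. Xu et al.\ \cite{xu} give upper bounds through an exact change of measure between guidance strengths. Without guidance, the weighted-solenoidal part of an error produces no source in the marginal dynamics \cite{horvat,khelifa}. Luo, Yao and Li \cite{luo} show that guidance activates this part, and that in a Gaussian mixture it accounts for almost all of the Kullback--Leibler (KL) error as $\gamma\to\infty$.

As a remedy, \cite{luo} applies the conservative projection of Thornton et al.\ \cite{thornton} to each estimate. Ideal filtering removes all activation, never increases the score-matching loss, and leaves the unguided marginal source unchanged. Its effect on the accuracy of CFG is supported in \cite{luo} by experiments. The authors note that inherited and activated errors may cancel, so that their identities alone do not imply an improvement.

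\paragraph{Problem of interest}
How much accuracy can CFG lose through ideal filtering? We consider estimates whose errors are uniformly small, for which the unfiltered SDE is accurate on every data distribution. The example of \cite{chidambaram} does not address this question, since its sampler already fails without a filter. In our examples the harmful error is produced by the filter.

The mechanism has a known discrete counterpart. On a graph, projection onto gradients is the electrical-flow projection. Its $\ell_\infty$ norm can be large \cite{schild} and is controlled by expansion \cite{kelner,florescu}. We take the picture of a circuit from that literature. What has to be shown here is that Gaussian-noised data can form such a circuit, that guidance leads almost every trajectory into its weakest link, and how weak that link can be for given $\gamma$ and $\alpha$.

\paragraph{Contributions}
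\begin{itemize}
\item \textbf{Class reversal by ideal filtering.} Exponentially small uniform errors can be harmless before filtering and reverse the generated class afterwards, for both samplers (Theorem~\ref{thm:plane}). In these examples the activated error cancels the inherited error to exponential precision (Corollary~\ref{cor:cancel}).
\item \textbf{Data of polynomial size.} The same failure occurs when the dimension, the scale of the data and the Lipschitz constants of the exact scores are polylogarithmic in the inverse error (Theorem~\ref{thm:high}).
\item \textbf{Sharp tolerance and a safer filter.} For SDE sampling and every power loss, we determine the exponent of the largest tolerable uniform error (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}). Polynomial tolerance holds exactly when the power is at least of order $\Lambda/\log\Lambda$.
\end{itemize}

\section{Preliminaries on guidance and score filtering}

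\subsection{Classifier-free guidance}

We use the noising process $\mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t$ on $[0,T]$, as in \cite[Section~5.3]{luo}. Let $p_t^c,p_t^u$ be the noised conditional and unconditional densities on $\R^d$, and let $s_t^b=\nabla\log p_t^b$ for $b\in\{c,u\}$. The target class has prior $\alpha\in(0,1/2]$, meaning that $p_0^u=\alpha p_0^c+(1-\alpha)p_0^o$ for some density $p_0^o$. The Bayes classifier assigns it probability
\[
h(x)=\alpha p_0^c(x)/p_0^u(x).
\]
For $\gamma>1$, write $z_t^\gamma=\gamma z_t^c+(1-\gamma)z_t^u$ for any pair of fields $z^c,z^u$, and set
\[
\theta=\frac{\gamma^2}{2\gamma-1},\qquad \Lambda=\theta\log\frac1\alpha .
\]
Note that $\gamma\le3\Lambda$. Large $\Lambda$ covers both strong guidance and rare classes.

Let $r=T-t$ be the elapsed sampling time. The sampler driven by a field $S_t$ is
\begin{equation}\label{eq:sampler}
\mathrm dY_r=\bigl[Y_r+(1+\iota)S_{T-r}(Y_r)\bigr]\dd r+\sqrt{2\iota}\dd B_r,\qquad Y_0\sim p_T^c ,
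\end{equation}
where $\iota=0$ gives the probability-flow ODE and $\iota=1$ the reverse SDE. Its output is $Y_T$. \emph{Exact CFG} uses $S=s^\gamma$, and its law at noise time $t$ is $\rho_t^\gamma$. \emph{Unfiltered CFG} uses $S=\hat s^\gamma$, where $\hat s_t^b=s_t^b+e_t^b$, and has output law $\hat\rho_0^\gamma$.

\subsection{Score filtering}

For a positive $C^1$ density $p$ and $2\le m<\infty$, let $\mathcal G_p^m$ be the closed subspace of $L^m(p;\R^d)$ consisting of weak gradients. Define
\[
F_p^m(z)=\mathop{\rm arg\,min}_{v\in\mathcal G_p^m}\int|z-v|^m\,p\dd x .
\]
The minimizer exists and is unique by uniform convexity. The map $F_p^2=P_p$ is the \emph{ideal filter} of \cite{luo}. (The truncation argument in their Appendix~A.2 shows that gradients of test functions are dense in $\mathcal G_p^2$.) For $m>2$ it is a weighted form of the projection in nonlinear Hodge theory \cite{iwaniec}; see \cite{liu} for related nonquadratic decompositions in generative modeling. \emph{Filtered CFG} uses $F_{p_t^b}^m(\hat s_t^b)$ in place of $\hat s_t^b$ and has output law $\tilde\rho_0^{\gamma,m}$.

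For $t>0$, Tweedie's formula gives $s_t^b\in\mathcal G^m_{p_t^b}$, so the error after filtering is $F_{p_t^b}^m(e_t^b)$. It is a gradient, and hence each of these filters eliminates activation. Comparison with $v=0$ gives
\begin{equation}\label{eq:contract}
\|F_p^m(z)\|_{L^m(p)}\le2\|z\|_{L^m(p)} .
\end{equation}
As in \cite{luo}, put $v_t^b=P_{p_t^b}e_t^b$ and $w_t^b=e_t^b-v_t^b$. The \emph{inherited error} is $v_t^\gamma$ and the \emph{activated error} is $g_t^\gamma=P_{\rho_t^\gamma}w_t^\gamma$.

\section{Error concentration at a fixed guidance strength}\label{sec:lower}

For intuition, take a density $p$ on a circle of length $\ell$ and the constant tangential error $\varepsilon$. A gradient has zero circulation, and a weighted-solenoidal field is a multiple of $1/p$. Therefore
\[
P_p\varepsilon=\varepsilon-\varepsilon\ell\,\frac{1/p}{\oint 1/p}.
\]
If a short low-density gap dominates $\oint1/p$, the filter deposits almost the whole circulation $\varepsilon\ell$ in that gap. An unguided sampler rarely goes there. We will arrange that the guided sampler almost always does.

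\subsection{Class reversal in the plane}

By a \emph{Gaussian mixture} we mean the convolution of $\mathcal N(0,I)$ with a compactly supported probability measure, which need not be discrete.

\begin{theorem}[Class reversal by filtering]\label{thm:plane}
Fix $\gamma_0>1$ and $\delta\in(0,1)$. There are $c,\Lambda_0>0$, depending only on $\gamma_0$ and $\delta$, with the following property. Let $\gamma\ge\gamma_0$, $\alpha\in(0,1/2]$, $\Lambda\ge\Lambda_0$, $2\le m<\infty$ and $T=\Lambda$. There are Gaussian mixtures $p_0^c,p_0^u$ on $\R^2$ with target prior $\alpha$, and continuous, spatially Lipschitz errors, such that the following hold for both the ODE and the SDE.

\textit{(i) Uniform accuracy.} We have $e^c=0$ and
\[
\sup_{t,x}|e_t^u(x)|\le\varepsilon:=\Lambda^5e^{-(1-\delta)\Lambda/m}.
\]

\textit{(ii) Correct class without filtering.} With probability at least $1-e^{-c\Lambda}$, exact CFG satisfies $h(Y_T)\ge1-e^{-c\Lambda}$. The same holds for unfiltered CFG if $\gamma\varepsilon\le1$.

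\textit{(iii) Wrong class after filtering.} With probability at least $1-e^{-c\Lambda}$, CFG filtered by $F^m$ satisfies $h(Y_T)\le e^{-c\Lambda}$.
\end{theorem}

The condition $\gamma\varepsilon\le1$ is automatic for fixed $m$ and large $\Lambda$. For the ideal filter, $m=2$, the errors are smooth. With two equally likely classes, errors of size $2^{-\gamma/4+o(\gamma)}$ then suffice. At the fixed strength $\gamma=2$, errors of size $\alpha^{2/3+o(1)}$ suffice as $\alpha\to0$.

The unconditional law consists mostly of one standard Gaussian. Guidance carries the sample to distance about $\sqrt{2\Lambda}$ from its center, where the density is about $e^{-\Lambda}$ and a small component of the target class dominates. The other class contains a long, light loop with a gap at this location. The filtered error pushes the sample across the gap toward the loop. Proofs are given in Appendix~\ref{app:lower}.

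\subsection{Cancellation of inherited and activated errors}

The next result describes the example in the terms of \cite{luo}. It also shows that the example passes the SDE version of their negative controls, which compare unguided samples before and after filtering.

\begin{corollary}[Cancellation and unguided accuracy]\label{cor:cancel}
Consider the example of Theorem~\ref{thm:plane} with $m=2$.

\textit{(i) Cancellation.} For either sampler and $0\le t\le\delta/400$,
\[
\|v_t^\gamma\|_{L^2(\rho_t^\gamma)}\ge(\gamma-1)\Lambda/2,\qquad
\|v_t^\gamma+g_t^\gamma\|_{L^2(\rho_t^\gamma)}\le(\gamma-1)\varepsilon .
\]

\textit{(ii) Unguided accuracy.} Before and after filtering, conditional sampling is exact, and the output of the unconditional SDE started from $p_T^u$ is within total variation $\varepsilon$ of $p_0^u$.
\end{corollary}

Thus the activation energy $\|g_t^\gamma\|^2_{L^2(\rho_t^\gamma)}$ is large although the unfiltered sampler is accurate. Filtering removes one of two nearly opposite fields and leaves the other.

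\begin{remark}[Other conservative filters]
If $\tilde s\in\mathcal G_p^2$ and $\nabla\cdot(p\tilde s)=\nabla\cdot(p\hat s)$, then $\hat s-\tilde s$ is orthogonal to $\mathcal G_p^2$, so $\tilde s=P_p\hat s$. Every procedure that returns a square-integrable gradient and preserves the unguided marginal source therefore fails on this example.
\end{remark}

\subsection{Extension to data of polynomial size}

The planar loop is exponentially long, so the planar data have exponentially large diameter. In higher dimension the loop can be folded without changing the exponent.

\begin{theorem}[Class reversal at polynomial scale]\label{thm:high}
For $m=2$, the conclusions of Theorem~\ref{thm:plane} also hold in dimension $d=\lfloor\Lambda/\log\Lambda\rfloor$, with smooth errors and with Gaussian mixtures whose component means all have norm at most $\Lambda^4$.
\end{theorem}

The exact scores of these mixtures are $(1+\Lambda^8)$-Lipschitz. For a fixed prior, the dimension, the scale and this Lipschitz constant are all polynomial in $\gamma$, while the error is exponentially small in $\gamma$.

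\section{How the filtering loss changes error tolerance}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:plane} is optimal. This section concerns the SDE. Define
\[
\mathcal E_m(e)^2=\int_0^T\max_{b\in\{c,u\}}\|e_t^b\|_{L^m(p_t^b)}^2\dd t ,
\]
with the supremum norm when $m=\infty$. Then $\mathcal E_m\le\mathcal E_\infty$.

\begin{assumption}[Regularity of the samplers]\label{ass:reg}
The densities $p_t^b$ are positive and $C^{1,2}$ on $[0,T]\times\R^d$, and the exact unguided SDE started from $p_T^b$ has marginals $p_t^b$. Each SDE considered has a jointly measurable drift and a non-explosive weak solution along which the drift is almost surely square-integrable in time.
\end{assumption}

\begin{theorem}[Accuracy with and without filtering]\label{thm:upper}
Under Assumption~\ref{ass:reg}, the following hold for every $\gamma>1$ and in every dimension.

\textit{(i) Unfiltered CFG.}
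\[
\TV(\hat\rho_0^\gamma,\rho_0^\gamma)\le\frac{2\gamma-1}{\sqrt2}\,\mathcal E_\infty(e).
\]

\textit{(ii) Filtered CFG.} For $\delta\in(0,1)$, let $\Lambda_\delta=\Lambda+\sqrt{\Lambda\log(1/\delta)}+1$. For $2\le m<\infty$,
\[
\TV(\tilde\rho_0^{\gamma,m},\rho_0^\gamma)\le\delta+\gamma\,\TV(p_T^c,p_T^u)+\sqrt2\,(2\gamma-1)\,e^{\Lambda_\delta/m}\,\mathcal E_m(e).
\]
\end{theorem}

Part~(i) is the standard Girsanov bound. Part~(ii) starts from the likelihood-ratio identity in \cite[Proposition~4.2]{xu}. That work assumes $K^{-1}\le p^c_t/p^u_t\le K$ and loses a factor $K^{\gamma-1}$. We use only the one-sided bound supplied by the prior, together with a stopping argument that lowers the exponent to the one matched by Theorem~\ref{thm:plane}.

Let $\varepsilon_m^\star(\gamma,\alpha)$ be the infimum of $\mathcal E_\infty(e)$ over all models with prior $\alpha$ that satisfy Assumption~\ref{ass:reg} and
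\[
\gamma\,\TV(p_T^c,p_T^u)\le\tfrac1{10},\qquad \TV(\tilde\rho_0^{\gamma,m},\rho_0^\gamma)\ge\tfrac12 .
\]
The first condition asks only that the noising horizon be long enough.

\begin{corollary}[Sharp error tolerance]\label{cor:sharp}
Fix $\gamma_0>1$ and $\delta\in(0,1)$. For $\gamma\ge\gamma_0$, all sufficiently large $\Lambda$, and all $2\le m<\infty$,
\[
\Lambda^{-2}e^{-(1+\delta)\Lambda/m}\le\varepsilon_m^\star(\gamma,\alpha)\le\Lambda^5e^{-(1-\delta)\Lambda/m}.
\]
In particular, as $\Lambda\to\infty$, the ideal filter has tolerance
\[
\varepsilon_2^\star(\gamma,\alpha)=\alpha^{(1+o(1))\gamma^2/(4\gamma-2)},
\]
and $\varepsilon_m^\star\ge\Lambda^{-O(1)}$ holds if and only if $m=\Omega(\Lambda/\log\Lambda)$.
\end{corollary}

Without filtering, the corresponding tolerance is at least $1/(3\gamma)$, whatever the prior. Filtering with $m\ge\max\{2,\Lambda_\delta\}$ eliminates activation and recovers the bound of Theorem~\ref{thm:upper}(i), up to a factor $2e$ and the first two terms in part~(ii).

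\section{Discussion}

Eliminating activation does not by itself protect CFG. The ideal filter minimizes a mean square under the training density, and it may do so by moving error to a region that training rarely sees and guidance usually reaches. Corollary~\ref{cor:sharp} gives the worst-case cost and shows how far the loss must be changed to avoid it.

The examples are adversarial and asymptotic, so they do not contradict the improvements observed on CIFAR-10 in \cite{luo}. All filters here are population minimizers, and we do not analyze the statistical cost of fitting a high-power loss. The constructions apply to both samplers, but we prove the matching upper bound only for the SDE.

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Sections~\ref{app:data}--\ref{app:traj} treat a general loop. The two theorems then follow by choosing the loop and the error.

\paragraph{Notations.}
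All inequalities are asserted for $\Lambda$ large in terms of $\gamma_0$ and $\delta$ only. A quantity is \emph{negligible} if it is at most $e^{-c\Lambda}$ in norm, for some $c=c(\gamma_0,\delta)>0$. Since $\gamma\le3\Lambda$, multiplication by a polynomial in $\gamma$ and $\Lambda$ preserves this property. We assume $2\le d\le\Lambda/\log\Lambda$, write $x=(x_1,x_\perp)$, and let $\bu$ be the first coordinate vector. The standard Gaussian density on $\R^k$ is $\varphi_k$, with $\varphi=\varphi_1$. Put $\lambda=e^{-t}$ and
\begin{gather*}
\eta=\frac{\delta}{200},\qquad \omega=1-\frac1\gamma,\qquad \omega_0=1-\frac1{\gamma_0},\qquad \xi=\frac{\omega_0^2\eta}{6},\\
R=\sqrt{2\Lambda},\qquad a=R/\gamma,\qquad \beta=e^{-(1-\xi)\Lambda},\qquad \bar\beta=\beta+e^{-\Lambda}.
\end{gather*}
We have $\alpha=e^{-(1-\omega^2)\Lambda}$, so $\beta\le\alpha/2$.

\subsection{The data distribution}\label{app:data}

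Let $D\ge\Lambda^3$ and $N=D/8$. Let $\Gamma$ be a closed oriented polygon of length $\ell\le e^{3\Lambda/4}$ with two properties. It traverses the segment $I=\{s\bu:|s-R|\le D/2\}$ in the direction $\bu$, and $\Gamma\setminus I$ is at distance at least $D/2$ from $R\bu$. Define
\begin{equation}\label{eq:gap}
R_0=\sqrt{2(\Lambda-\log\ell)}\in[R/2,R],\qquad \nu=\frac{e^{-15\eta\Lambda}}{\ell},\qquad\text{so that}\quad \nu e^{-R_0^2/2}=e^{-(1+15\eta)\Lambda}.
\end{equation}
The \emph{gap} is $\Gamma_g=\{s\bu:|s-R|<R_0\}$ and the \emph{wire} is $\Gamma_w=\Gamma\setminus\Gamma_g$. Writing $|\mathrm d\mu|$ for arclength, set
\[
E_s=e^{\lambda sx_1-\lambda^2s^2/2},\qquad
W_t(x)=\nu\int_{\Gamma_w}\frac{\varphi_d(x-\lambda\mu)}{\varphi_d(x)}\,|\mathrm d\mu| ,
\]
and define
\[
\alpha p_t^c=\varphi_d\,\bigl[(\alpha-\beta)E_a+\beta E_R\bigr],\qquad
p_t^u=\varphi_d\,\bigl[\pi_0+\bar\beta E_R+W_t\bigr],
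\]
where $\pi_0=1-\bar\beta-\nu(\ell-2R_0)$. These are the noised versions of two Gaussian mixtures whose means lie on $\Gamma$. Since $1-\pi_0$ is negligible, $\pi_0\ge\max\{1/2,\omega\}$.

Taking logarithms and using $\lambda\le1$ gives $\alpha E_a\le(e^{-\Lambda}E_R)^{1/\gamma}$. The inequality $y^{1/\gamma}\le\omega+y/\gamma$ then gives
\begin{equation}\label{eq:dom}
\alpha E_a\le\pi_0+e^{-\Lambda}E_R .
\end{equation}
Hence $\alpha p_0^c\le p_0^u$, so this is a model with target prior $\alpha$.

Separating the components with means on $I$ from the rest, write
\[
p_t^u(x)=\bar p_t(x_1)\varphi_{d-1}(x_\perp)+p_t^{\rm off}(x).
\]
Finally, let $\Omega_t=\{x:|x-\lambda R\bu|\le\eta R\}$ and
\[
\sigma^c=\frac{\beta E_R}{(\alpha-\beta)E_a+\beta E_R},\qquad \sigma^u=\frac{\bar\beta E_R}{\pi_0+\bar\beta E_R}.
\]

\begin{lemma}[Density and score estimates]\label{lem:density}
\textit{(i)} For all $t\ge0$ and $x\in\Omega_t$, $W_t(x)$ is negligible and, up to a negligible error,
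\begin{equation}\label{eq:drift}
s_t^\gamma(x)+x=\lambda R\,\bigl[1+(\gamma-1)(\sigma^c-\sigma^u)\bigr]\bu .
\end{equation}

\textit{(ii)} For $t\le\eta$,
\begin{align*}
\bar p_t(x_1)&\ge e^{-(1+16\eta)\Lambda}&&\text{if }|x_1-\lambda R|\le\lambda R_0+1,\\
\bar p_t(x_1)&\le e^{-(1-43\eta)\Lambda}&&\text{if }|x_1-\lambda R|\le20\eta R.
\end{align*}

\textit{(iii)} For $t\le\eta$ and $|x|\le\Lambda^2$, the vector $(s_t^\gamma(x)+x)_\perp$ is negligible. The coordinate $(s_t^\gamma(x)+x)_1$ is at least $-5\gamma R$ if $x_1\le2R$, and at most $2\gamma R$ if $x_1\ge(\lambda-\eta)R$.

\textit{(iv)} If $x_1\ge(1+17\eta)R$, then $h(x)$ is negligible.
\end{lemma}

\begin{proof}
\textit{(i)} If $|x-\lambda R\bu|\le2\eta R$, then
\[
|x|^2\le\lambda^2R^2+8\eta R^2,\qquad |x-\lambda\mu|^2\ge(1-\eta)\lambda^2|\mu-R\bu|^2-4\eta R^2 .
\]
Therefore
\[
W_t(x)\le e^{12\eta\Lambda}\,\nu\int_{\Gamma_w}\exp\Bigl(\lambda^2\bigl[\Lambda-\tfrac{1-\eta}{2}|\mu-R\bu|^2\bigr]\Bigr)|\mathrm d\mu| .
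\]
The right side is convex in $\lambda^2\in[0,1]$. At $\lambda=0$ it is at most $e^{-3\eta\Lambda}$. At $\lambda=1$, a Gaussian tail bound on $I$ and \eqref{eq:gap} bound it by
\[
e^{(1+12\eta)\Lambda}\bigl[\nu e^{-(1-\eta)R_0^2/2}+e^{-D^2/16}\bigr]\le2e^{-2\eta\Lambda}.
\]
The function $W_t$ is nonnegative and convex, so its gradient at a point is bounded by its supremum on the surrounding unit ball. Thus $W_t$ and $\nabla W_t$ are negligible on $\Omega_t$. It follows that $s_t^u+x=\lambda R\sigma^u\bu$ there, up to a negligible error. Also $s_t^c+x=\lambda[a+(R-a)\sigma^c]\bu$ everywhere. Combining the two proves \eqref{eq:drift}.

\textit{(ii)} For the lower bound, use the unit length of wire adjacent to the nearer end of the gap. Its noised means are within $R_0+1$ of $x_1$, so $\bar p_t(x_1)\ge\nu\varphi(R_0+1)$. Now apply \eqref{eq:gap}.

For the upper bound, $\lambda\ge1-\eta$ gives $x_1\ge(1-21\eta)R$. The component at $0$ therefore contributes at most $e^{-(1-42\eta)\Lambda}$, and the component at $R$ at most $\bar\beta$. The noised wire is at distance at least $R_0-21\eta R>0$ from $x_1$, so it contributes at most
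\[
2\nu e^{-(R_0-21\eta R)^2/2}\le2e^{-(1-27\eta)\Lambda}.
\]

\textit{(iii)} If $|x|\le\Lambda^2+1$, then $x$ is at distance at least $D/3$ from $\lambda(\Gamma\setminus I)$. Hence $p_t^{\rm off}/\varphi_d\le e^{-D^2/20}$. By convexity, its gradient has the same bound for $|x|\le\Lambda^2$. Let $K_t=\log(\bar p_t/\varphi)$. This function is convex, with $|K_t'|\le D$ and $-\log2\le K_t(x_1)\le x_1^2/2$. Consequently $s_t^u+x=K_t'(x_1)\bu$ up to a negligible error.

For $x_1\le2R$, convexity gives $K_t'(x_1)\le[K_t(3R)-K_t(2R)]/R\le5R$. The proof of (i) gives $K_t'((\lambda-\eta)R)\ge-1$, and this bound persists for larger $x_1$. The claims follow because $(s_t^c+x)_1\in[0,R]$.

\textit{(iv)} Put $y=x_1-R\ge17\eta R$, and cancel the common factor $\varphi_{d-1}(x_\perp)$ in $h$. By \eqref{eq:dom}, the numerator is at most $\varphi(x_1)+2\beta\varphi(y)\le3\beta\varphi(y)$. The denominator is at least
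\[
\nu\int_{R_0}^{R_0+1}\varphi(y-s)\dd s\ge\nu\varphi(y)\,e^{yR_0-(R_0+1)^2/2}.
\]
Since $yR_0\ge17\eta\Lambda$, we obtain $h(x)\le3e^{(\xi-2\eta)\Lambda+R_0+1}$.
\end{proof}

\subsection{A divergence-free current}

Throughout this subsection, $t\le\eta$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Define
\begin{gather*}
k(x)=\varphi_d(x)\bigl[\chi(x_1)\chi(|x_\perp|/N)\bigr]^{m-1},\qquad J=3\Lambda^{m-1}e^{-(1-43\eta)\Lambda},\\
j_t(x)=J\oint_\Gamma k(x-\lambda\mu)\dd\mu ,
\end{gather*}
where $\mathrm d\mu$ is the vector line element. The field $j_t$ is $C^1$ and compactly supported. Its divergence is the integral of a derivative around a closed curve, so $\nabla\cdot j_t=0$.

Split $j_t=j_t^w+j_t^g$ into the integrals over the wire and the gap. Since $k\le\varphi_d$,
\begin{equation}\label{eq:wire}
\frac{|j_t^w|}{p_t^u}\le\frac J\nu=3\Lambda^{m-1}\ell\,e^{-(1-58\eta)\Lambda}\qquad\text{on }\R^d .
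\end{equation}
The gap part is explicit:
\[
j_t^g=JA_t(x_1)\,\varphi_{d-1}(x_\perp)\,\chi(|x_\perp|/N)^{m-1}\bu,\qquad
A_t(x_1)=\int_{R-R_0}^{R+R_0}(\varphi\chi^{m-1})(x_1-\lambda s)\dd s .
\]
Define a nondecreasing potential $\Theta_t$ and its total rise $V_t$ by
\[
\Theta_t'=(JA_t/\bar p_t)^{1/(m-1)},\qquad \Theta_t(-\infty)=0,\qquad V_t=\Theta_t(\infty).
\]
Let $\Psi$ be the inverse of the map $z\mapsto|z|^{m-2}z$ on $\R^d$. The standard inequality $(|z|^{m-2}z-|z'|^{m-2}z')\cdot(z-z')\ge2^{2-m}|z-z'|^m$ implies
\begin{equation}\label{eq:holder}
|\Psi(y)-\Psi(y')|\le2|y-y'|^{1/(m-1)} .
\end{equation}

\begin{lemma}[The field in the gap]\label{lem:field}
\textit{(i)} $\Theta_t'(x_1)=0$ if $|x_1-\lambda R|\ge R+1$, and $\Theta_t'(x_1)\ge\Lambda$ if $|x_1-\lambda R|\le20\eta R$.

\textit{(ii)} Both $\sup\Theta_t'$ and $V_t$ are at most $\Lambda^2e^{118\eta\Lambda/m}$.

\textit{(iii)} On $\R^d$, $\bigl|\Psi(j_t^g/p_t^u)-\Theta_t'(x_1)\chi(|x_\perp|/N)\bu\bigr|\le e^{-\Lambda}$.
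\end{lemma}

\begin{proof}
We have $0\le A_t\le2$, and $A_t$ vanishes for $|x_1-\lambda R|\ge\lambda R_0+1$. For $|x_1-\lambda R|\le20\eta R$, it is at least $\int_{-1/2}^{1/2}\varphi\ge1/3$. Lemma~\ref{lem:density}(ii) now gives (i), and also
\[
\Theta_t'\le\Lambda\,(6e^{59\eta\Lambda})^{1/(m-1)}\le6\Lambda e^{118\eta\Lambda/m}.
\]
The support has length at most $2R+2$, which proves (ii).

For (iii), put $q=p_t^{\rm off}/(\bar p_t\varphi_{d-1})$. Then
\[
\Psi(j_t^g/p_t^u)=(1+q)^{-1/(m-1)}\,\Theta_t'(x_1)\chi(|x_\perp|/N)\bu .
\]
On the support of $j_t^g$, we have $|x_\perp|\le N$ and $\bar p_t\ge e^{-2\Lambda}$, and the distance to $\lambda(\Gamma\setminus I)$ is at least $2N$. Hence $q\le e^{-2N^2+N^2/2+2\Lambda}\le e^{-N^2}$ there. Together with (ii), this proves (iii).
\end{proof}

\subsection{Sampling trajectories}\label{app:traj}

Write $Y_0=G_0+e^{-T}\mu$, where $G_0\sim\mathcal N(0,I)$ and $\mu\in\{a\bu,R\bu\}$. Let $\mathrm dG_r=-\iota G_r\dd r+\sqrt{2\iota}\dd B_r$, with the Brownian motion of \eqref{eq:sampler}, and define
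\[
\mathcal A=\Bigl\{\sup_{r\le T}|G_r|\le\xi R/4\Bigr\}.
\]
For $\iota=1$, on each unit interval $G$ has the law of $(e^{-s}\tilde B_{e^{2s}})_{0\le s\le1}$ for a standard Brownian motion $\tilde B$. For $\iota=0$, it is constant. Doob's inequality for $\exp(|\tilde B|^2/(4e^2))$ gives, in both cases,
\[
\mathbb P(\mathcal A^c)\le(T+1)\,2^{d/2}e^{-\xi^2R^2/(64e^2)} .
\]
This is negligible because $T=\Lambda$ and $d\le\Lambda/\log\Lambda$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,\eta/2]$ and zero on $[\eta,\infty)$.

\begin{lemma}[Guided trajectories]\label{lem:traj}
Run either sampler with $S_t=s_t^\gamma+z_t$. On $\mathcal A$, the following hold.

\textit{(i)} If $\int_0^T\sup_x|z_t(x)|\dd t\le1$, then $Y_r\in\Omega_{T-r}$ for all $r$, and $1-h(Y_T)$ is negligible.

\textit{(ii)} Suppose $z_t=0$ for $t\ge\eta$. Suppose also that, for $t\le\eta$ and $|x|\le\Lambda^2$, $z_t(x)=(\gamma-1)\zeta(t)\Theta_t'(x_1)\bu$ up to a negligible error. Then $|Y_r|<\Lambda^2$ for all $r$, and $h(Y_T)$ is negligible.
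\end{lemma}

\begin{proof}
Let $U=Y_r-\lambda R\bu-G_r$, with $\lambda=e^{-(T-r)}$. Its initial value is negligible, and
\begin{equation}\label{eq:U}
\frac{\mathrm dU}{\mathrm dr}=-\iota U+(1+\iota)\bigl[s_t^\gamma(Y_r)+Y_r-\lambda R\bu+z_t(Y_r)\bigr].
\end{equation}

\textit{(i)} We argue up to the first exit from $\Omega_t$. By \eqref{eq:drift}, the bracket in \eqref{eq:U} equals $\lambda R(\gamma-1)(\sigma^c-\sigma^u)\bu+z_t$ up to a negligible error. The initial value, the negligible terms and $z_t$ together contribute less than $3$ over the whole interval. The term $-\iota U$ has the favorable sign in every bound below. In particular, $|U_\perp|\le3$. By \eqref{eq:dom},
\[
\sigma^c\ge(\beta/\bar\beta)\,\sigma^u\ge\sigma^u-e^{-\xi\Lambda},
\]
and hence $U_1\ge-3$.

For the upper bound on $U_1$, write $x_1=(\lambda+y)R$. Direct calculation gives
\begin{align}
\log\frac{\beta E_R}{\alpha E_a}&=\Lambda\bigl[\xi-(1-\lambda^2)\omega^2+2\lambda\omega y\bigr],\label{eq:oddsc}\\
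\log(\beta E_R)&=\Lambda\bigl[\xi-(1-\lambda^2)+2\lambda y\bigr].\label{eq:oddsu}
\end{align}
First consider the times with $1-\lambda^2\ge\eta/2$. If $U_1\le4$, then $y\le\xi/2$, and \eqref{eq:oddsc} is at most $-\xi\Lambda$. Thus $\sigma^c$ is negligible, and $U_1\le3$ throughout these times.

At the remaining times, $1-\lambda^2\le\eta/2$. If $U_1\ge(\eta/2+\xi/4)R$, then $y\ge\eta/2$, and \eqref{eq:oddsu} is at least $\xi\Lambda$. In that case $\sigma^c-\sigma^u\le1-\sigma^u\le e^{-\xi\Lambda}$. It follows that $U_1\le(\eta/2+\xi/4)R+3$. Therefore
\[
|Y_r-\lambda R\bu|\le(\eta/2+\xi/2)R+6<\eta R,
\]
and no exit occurs.

At $t=0$, the bound $U_1\ge-3$ gives $y\ge-\xi/3$. By \eqref{eq:oddsu}, $\beta E_R\ge e^{\xi\Lambda/3}$. The conclusion follows from $h\ge\beta E_R/(1+\bar\beta E_R+W_0)$.

\textit{(ii)} Until noise time $\eta$, the trajectory is an exact one, and (i) applies. Afterwards we argue up to the first time that $|Y_r|=\Lambda^2$. Lemma~\ref{lem:density}(iii) gives $|U_\perp|\le3$. When $U_1\in[-4,0]$, the trajectory lies in $\Omega_t$. Since $\Theta_t'\ge0$, the lower bound from (i) still gives $U_1\ge-3$. When $U_1\ge2R$, we have $\Theta_t'=0$, and Lemma~\ref{lem:density}(iii) gives $\mathrm dU_1/\mathrm dr\le4\gamma R$. Thus $U_1\le2R+4\gamma R$ and $|Y_r|\le4R+4\gamma R<\Lambda^2$, so the trajectory stays in the ball.

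Now let $t\le\eta/2$ and $U_1\le19\eta R$. The first coordinate of $Y_r$ is then within $20\eta R$ of $\lambda R$. By \eqref{eq:U} and Lemmas~\ref{lem:density}(iii) and~\ref{lem:field}(i),
\[
\frac{\mathrm dU_1}{\mathrm dr}\ge(\gamma-1)\Lambda-8\gamma R\ge\frac{\omega_0\Lambda}{2}.
\]
Since $\eta\omega_0\Lambda/4>19\eta R+3$, the coordinate $U_1$ reaches $19\eta R$ before sampling ends, and it cannot fall below that level again. The first coordinate of $Y_T$ is therefore at least $(1+18\eta)R$. Lemma~\ref{lem:density}(iv) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}

\begin{proof}
Take $d=2$ and $D=\Lambda^3e^{\Lambda/m}$. Let $\Gamma$ be the boundary of a square with side $I$, so that $\ell=4D\le e^{3\Lambda/4}$. For $t\le\eta$, define
\[
\Phi_t(x)=\Theta_t(x_1)\chi(x_1/N)\chi(x_2/N),\qquad
e_t^u=\zeta(t)\bigl[\Psi(j_t/p_t^u)-\nabla\Phi_t\bigr].
\]
Set $e_t^u=0$ for $t\ge\eta$, and $e^c=0$.

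\textit{Step 1: Size of the error.}
We have $\chi(x_1/N)=1$ on the support of $\Theta_t'$. Lemma~\ref{lem:field}(ii) therefore gives
\[
|\nabla\Phi_t-\Theta_t'(x_1)\chi(x_2/N)\bu|\le2\|\chi'\|_\infty V_t/N\le e^{-(1-118\eta)\Lambda/m}.
\]
By \eqref{eq:wire} and \eqref{eq:holder},
\[
|\Psi(j_t/p_t^u)-\Psi(j_t^g/p_t^u)|\le2\Lambda\bigl(12\Lambda^3e^{-(m-1)\Lambda/m+58\eta\Lambda}\bigr)^{1/(m-1)}\le24\Lambda^4e^{-(1-116\eta)\Lambda/m}.
\]
Adding the bound of Lemma~\ref{lem:field}(iii) proves part~(i).

\textit{Step 2: Regularity.}
The error is continuous and compactly supported, and it is smooth if $m=2$. Let $m>2$. In this step, constants $C$ may depend on all parameters. Since $k^{1/(m-1)}$ is smooth, $|\nabla k|\le Ck^{(m-2)/(m-1)}$. The contributions of opposite sides of the square to $j_t$ have disjoint supports, so $|j_t|\ge(J/\sqrt2)\int_\Gamma k(x-\lambda\mu)|\mathrm d\mu|$. Jensen's inequality gives $|\nabla j_t|\le C|j_t|^{(m-2)/(m-1)}$, so $\Psi(j_t)$ is Lipschitz. The same argument applies to $A_t^{1/(m-1)}$. The densities are smooth and positive, so $e_t^u$ and $\nabla\Phi_t$ are Lipschitz. All the samplers are therefore well posed.

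\textit{Step 3: The filtered error.}
Let $z=e_t^u+\zeta(t)\nabla\Phi_t$. Then $p_t^u|z|^{m-2}z=\zeta(t)^{m-1}j_t$ is compactly supported and divergence-free. For every $v\in\mathcal G^m_{p_t^u}$, convexity and integration by parts give
\[
\int|z-v|^mp_t^u\ge\int|z|^mp_t^u-m\,\zeta(t)^{m-1}\int j_t\cdot v=\int|z|^mp_t^u .
\]
Hence
\begin{equation}\label{eq:filtered}
F^m_{p_t^u}(e_t^u)=-\zeta(t)\nabla\Phi_t .
\end{equation}

\textit{Step 4: The generated class.}
Lemma~\ref{lem:traj}(i), applied with $z_t=0$ and with $z_t=(1-\gamma)e_t^u$, proves part~(ii). By \eqref{eq:filtered}, the guided error after filtering is $(\gamma-1)\zeta(t)\nabla\Phi_t$. For $|x|\le\Lambda^2$ we have $\nabla\Phi_t=\Theta_t'(x_1)\bu$, so Lemma~\ref{lem:traj}(ii) proves part~(iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cancel}}

\begin{proof}
For $t\le\eta/2$, equation~\eqref{eq:filtered} gives $v_t^\gamma=(\gamma-1)\nabla\Phi_t$. On $\Omega_t$ we have $|\nabla\Phi_t|\ge\Lambda$, and Lemma~\ref{lem:traj}(i) gives $\rho_t^\gamma(\Omega_t)\ge1/2$. This proves the first bound in (i). Since $\Phi_t\in C_c^\infty$, we have $v_t^\gamma+g_t^\gamma=P_{\rho_t^\gamma}e_t^\gamma$, whose norm is at most $(\gamma-1)\varepsilon$.

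For (ii), the conditional error is zero. The unconditional error vanishes for $t\ge\eta$ and has $L^2(p_t^u)$ norm at most $\varepsilon$, both before and after orthogonal projection. The Girsanov bound \eqref{eq:girsanov} below, with $\varsigma=T$, gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}
Here $m=2$, so $\Psi$ is the identity. Constants $C$ are absolute, and $t\le\eta$.

\textit{Step 1: Fold the loop.}
Take $D=\Lambda^3$. Let $n_0$ be the least even integer with $n_0\ge e^{\Lambda/(2d)}$, and put $n=n_0^d$. Then $n_0\le2\sqrt\Lambda$ and $e^{\Lambda/2}\le n\le2^de^{\Lambda/2}$. The grid $\{1,\dots,n_0\}^d$ has a Hamiltonian cycle. Indeed, following a Hamiltonian path in the last $d-1$ coordinates gives a spanning rectangular grid with an even side.

Scale the cycle by $D$ and place it, parallel to the axes, so that one edge is $I$. This is $\Gamma$. It has length $\ell=nD=e^{\Lambda/2+o(\Lambda)}$ and satisfies the conditions of Section~\ref{app:data}. Its points have norm at most $R+Dn_0\sqrt d\le\Lambda^4$. Label its vertices $\mu_0,\dots,\mu_{n-1}$ in order, with $I$ running from $\mu_{n-1}$ to $\mu_0$.

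\textit{Step 2: Return the potential to zero along the wire.}
Choose a smooth $\vartheta:\R\to[0,1]$, supported in $[-3/4,3/4]$ and equal to one on $[-1/4,1/4]$, whose integer translates sum to one. Define
\[
\Phi_t^0(x)=V_t\sum_{i=0}^{n-1}\Bigl(1-\frac{i}{n-1}\Bigr)\prod_{l=1}^d\vartheta\Bigl(\frac{(x-\lambda\mu_i)_l}{\lambda D}\Bigr).
\]
Within distance $N$ of an edge of $\lambda\Gamma$, only the products belonging to its two endpoints can be nonzero. They sum to one and depend only on the coordinate along that edge. Near an edge other than $\lambda I$, this gives $|\nabla\Phi_t^0|\le CV_t/(nD)$. Near $\lambda I$, it gives $\Phi_t^0=V_t\vartheta_0(x_1)$, where $\vartheta_0$ passes from $0$ to $1$ on $\{|x_1-\lambda R|\le\lambda D/4\}$. Set
\[
\Phi_t=\Phi_t^0+\mathbf 1_{\{|x_1-\lambda R|\le\lambda D/4\}}\bigl[\Theta_t(x_1)-V_t\vartheta_0(x_1)\bigr]\chi(|x_\perp|/N).
\]
This function is smooth and compactly supported. It equals $\Theta_t(x_1)$ within distance $N/2$ of $\lambda I$. Within distance $N/2$ of any other edge, it equals $\Phi_t^0$, and $j_t^g=0$ there.

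Let $z_t=j_t/p_t^u-\nabla\Phi_t$. By \eqref{eq:wire} and Lemma~\ref{lem:field}, within distance $N/2$ of $\lambda\Gamma$,
\[
|z_t|\le\frac J\nu+\frac{CV_t}{nD}+e^{-\Lambda}\le e^{-\Lambda/2+59\eta\Lambda+o(\Lambda)}\le e^{-(1-\delta)\Lambda/2}.
\]
On all of $\R^d$, we have $|z_t|\le1+C(nV_t+\sup\Theta_t')\le e^\Lambda$.

Choose $\chi_t^\Gamma(x)\in[0,1]$, smooth in $(t,x)$, equal to one within distance $N/4$ of $\lambda\Gamma$ and zero beyond distance $N/2$. Define $e_t^u=\zeta(t)\chi_t^\Gamma z_t$, extended by zero for $t\ge\eta$, and $e^c=0$. Part~(i) of Theorem~\ref{thm:plane} holds for this error. Part~(ii) follows from Lemma~\ref{lem:traj}(i).

\textit{Step 3: The filtered error in mean square.}
Write $p=p_t^u$ and $f=(\chi_t^\Gamma-1)z_t$. Since $P_p(j_t/p)=0$,
\begin{equation}\label{eq:approx}
P_pe_t^u=\zeta(t)\,(-\nabla\Phi_t+\nabla\psi),\qquad \nabla\psi:=P_pf .
\end{equation}
All component means of $p$ lie on $\lambda\Gamma$, and $f$ vanishes within distance $N/4$ of this curve. With $Z\sim\mathcal N(0,I)$, it follows that
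\begin{equation}\label{eq:energy}
\|\nabla\psi\|_{L^2(p)}^2\le\|f\|^2_{L^2(p)}\le e^{2\Lambda}\,\mathbb P(|Z|\ge N/4)\le e^{2\Lambda}2^{d/2}e^{-N^2/64}\le e^{-\Lambda^5}.
\end{equation}

\textit{Step 4: The filtered error pointwise.}
The equation $\nabla\cdot(p\nabla\psi)=\nabla\cdot(pf)$ shows that $\psi$ is smooth. On the ball $\mathcal B=\{|x|\le\Lambda^2+1\}$ we have $f=0$, so $\Delta\psi+\nabla\log p\cdot\nabla\psi=0$. Differentiating this equation shows that $\mathbf F=\sqrt p\,\nabla\psi$ satisfies
\[
\Delta\mathbf F=\bigl(\tfrac12\Delta\log p+\tfrac14|\nabla\log p|^2\bigr)\mathbf F-(\nabla^2\log p)\,\mathbf F\qquad\text{on }\mathcal B .
\]
Let $\mu$ be the mean of the mixture component, distributed according to its posterior given $x$. Then $\nabla^2\log p=\operatorname{Cov}(\lambda\mu\mid x)-I$. Since $p\ge\varphi_d/2$,
\[
\E\bigl[e^{|x-\lambda\mu|^2/2}\bigm|x\bigr]=\frac{(2\pi)^{-d/2}}{p(x)}\le2e^{|x|^2/2}.
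\]
Jensen's inequality now gives $-I\preceq\nabla^2\log p\preceq(|x|^2+2)I$. Consequently, on $\mathcal B$,
\[
\Delta|\mathbf F|^2\ge2\,\mathbf F\cdot\Delta\mathbf F\ge-(d+2|x|^2+4)|\mathbf F|^2\ge-4\Lambda^4|\mathbf F|^2 .
\]
Thus $(x,y)\mapsto|\mathbf F(x)|^2e^{2\Lambda^2y}$ is subharmonic on $\mathcal B\times\R$. For $|x|\le\Lambda^2$, apply the mean value inequality on the unit ball of $\R^{d+1}$ centered at $(x,0)$, whose volume is at least $(d+1)^{-(d+1)/2}$. With \eqref{eq:energy}, we obtain
\[
|\nabla\psi(x)|^2\le\frac{2e^{2\Lambda^2}(d+1)^{(d+1)/2}}{p(x)}\,e^{-\Lambda^5}\le e^{\Lambda^4-\Lambda^5}.
\]

\textit{Step 5: The generated class.}
The proof of \cite[Lemma~1]{luo}, with $t$ as the parameter, shows that $P_pf$ varies continuously in $L^2_{\rm loc}$ when the positive $C^1$ density $p$ varies locally uniformly continuously and $\sqrt p\,f$ varies continuously in $L^2(\mathrm dx)$. Both conditions hold here. Interior elliptic estimates then make the filtered drift continuous in $t$ and locally Lipschitz in $x$, so the filtered samplers are well defined up to explosion.

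By \eqref{eq:approx} and Step~4, for $|x|\le\Lambda^2$ the guided error after filtering is $(\gamma-1)\zeta(t)\Theta_t'(x_1)\bu$ up to a negligible error. On $\mathcal A$, Lemma~\ref{lem:traj}(ii) confines the trajectory to this ball and shows that $h(Y_T)$ is negligible. This proves part~(iii), however the output is defined outside $\mathcal A$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

We use the following form of Girsanov's theorem \cite[Chapter~7]{liptser}. Let $\mathbb Q,\mathbb Q'$ be the path laws of two diffusions with noise $\sqrt2\dd B$, the same initial law, and almost surely square-integrable drifts that differ by $2z$. For a stopping time $\varsigma\le T$, the KL divergence of the stopped laws is at most $\E_{\mathbb Q}\int_0^\varsigma|z|^2\dd r$. Pinsker's inequality then gives
\begin{equation}\label{eq:girsanov}
\TV(\mathbb Q,\mathbb Q')\le\mathbb Q(\varsigma<T)+\Bigl(\tfrac12\,\E_{\mathbb Q}\int_0^\varsigma|z_{T-r}(Y_r)|^2\dd r\Bigr)^{1/2}.
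\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\mathbb Q$ be the path law of exact CFG. Part~(i) follows from \eqref{eq:girsanov} with $\varsigma=T$ and $z=e^\gamma$. We prove part~(ii).

\textit{Step 1: Likelihood ratios.}
Let $L=\log(1/\alpha)$ and $H_t=\log(p_t^c/p_t^u)\le L$. Put $\mathcal H_r=H_{T-r}(Y_r)$ and
\[
M_r=\sqrt2\int_0^r\nabla H_{T-s}(Y_s)\cdot\mathrm dB_s,\qquad A_r=\langle M\rangle_r .
\]
The forward equations give $\partial_tH=(x+2s^u)\cdot\nabla H+\Delta H+|\nabla H|^2$. By It\^o's formula,
\begin{equation}\label{eq:ito}
\mathcal H_r-\mathcal H_0=M_r+(\gamma-\tfrac12)A_r .
\end{equation}
Define
\[
Z_r=\gamma M_r+\tfrac12\gamma^2A_r,\qquad Z_r^u=\mathcal H_0+Z_r,\qquad
Z_r^c=(\gamma-1)M_r+\tfrac12(\gamma-1)^2A_r\le\tfrac{\gamma-1}{\gamma}Z_r .
\]
The weight $e^{-Z_r^b}$ changes the initial law and drift of exact CFG into those of the unguided process for $p^b$. Girsanov's theorem, localization and Fatou's lemma give, for every measurable $f\ge0$,
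\begin{equation}\label{eq:change}
\E_{\mathbb Q}\bigl[e^{-Z_r^b}f(Y_r)\bigr]\le\int f\,p_{T-r}^b\dd x .
\end{equation}

\textit{Step 2: A stopping time.}
Let $y=\log(1/\delta)$, $\kappa=2\sqrt{\theta y/L}$ and $\theta'=\gamma(\gamma+\kappa)/(2\gamma-1+\kappa)$. Comparing the coefficients of $M_r$ and $A_r$, and using \eqref{eq:ito}, we find
\begin{equation}\label{eq:split}
Z_r=\theta'(\mathcal H_r-\mathcal H_0)+\frac{\gamma-\theta'}{\kappa}\bigl(\kappa M_r-\tfrac12\kappa^2A_r\bigr).
\end{equation}
The identity $\gamma-\theta'=\gamma(\gamma-1)/(2\gamma-1+\kappa)$ shows that
\[
1\le\theta\le\theta'\le\min\{\gamma,\theta+\kappa/4\},\qquad \gamma-\theta'\le\theta .
\]
Set $\varsigma=0$ if $\mathcal H_0<-1/\gamma$. Otherwise let $\varsigma$ be the first time at which $\kappa M_r-\kappa^2A_r/2$ reaches $y$, capped at $T$. On $\{H_T<-1/\gamma\}$ we have $p_T^c\le\gamma(p_T^u-p_T^c)$. Together with the maximal inequality for nonnegative supermartingales, this gives
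\[
\mathbb Q(\varsigma<T)\le\gamma\,\TV(p_T^c,p_T^u)+\delta .
\]
For $r<\varsigma$, equation~\eqref{eq:split} bounds both $Z_r$ and $Z_r^u$, and hence also $Z_r^c$, by
\[
\theta'L+1+\frac{\theta y}{\kappa}\le\Lambda+1+\frac{\kappa L}{4}+\frac{\theta y}{\kappa}=\Lambda_\delta .
\]

\textit{Step 3: The error along stopped paths.}
Let $z_t^b=F^m_{p_t^b}(e_t^b)$ and $t=T-r$. By H\"older's inequality, \eqref{eq:change} and \eqref{eq:contract},
\[
\E_{\mathbb Q}\bigl[\mathbf 1_{\{r<\varsigma\}}|z_t^b(Y_r)|^2\bigr]^{1/2}
\le e^{\Lambda_\delta/m}\|z_t^b\|_{L^m(p_t^b)}\le2e^{\Lambda_\delta/m}\|e_t^b\|_{L^m(p_t^b)} .
\]
Combining the two branches and integrating in time gives
\[
\E_{\mathbb Q}\int_0^\varsigma|z^\gamma_{T-r}(Y_r)|^2\dd r\le4(2\gamma-1)^2e^{2\Lambda_\delta/m}\mathcal E_m(e)^2 .
\]
Substitution into \eqref{eq:girsanov} proves part~(ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

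\begin{proof}
Apply Theorem~\ref{thm:upper}(ii) with its parameter $\delta$ set to $e^{-2}$. Since $e^{-2}+1/10<1/4$, every model in the definition of $\varepsilon_m^\star$ satisfies
\[
\mathcal E_\infty(e)\ge\frac1{12\gamma}\exp\Bigl(-\frac{\Lambda+\sqrt{2\Lambda}+1}{m}\Bigr).
\]
The lower bound follows from $\gamma\le3\Lambda$.

For the upper bound, take the model of Theorem~\ref{thm:plane}. Its drifts are Lipschitz, so Assumption~\ref{ass:reg} holds. Its component means are within distance $2D$ of one another, so $\gamma\,\TV(p_T^c,p_T^u)\le2\gamma De^{-\Lambda}$ is negligible. Its error vanishes for $t\ge\eta$, so $\mathcal E_\infty(e)\le\varepsilon$. Finally, the event $\{h>1/2\}$ shows that the exact and filtered outputs are at total variation distance at least $1-2e^{-c\Lambda}\ge1/2$.

The last two assertions follow by taking logarithms in the two bounds.
\end{proof}

\end{document}
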